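\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\vect}{Span}

\begin{document}

\title[A bang-bang theorem with state constraints]{A bang-bang theorem for analytic
single-input systems with state constraints of order one and two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study minimum time problems for analytic control-affine systems with one bounded input and
finitely many state constraints, each of order one or two. We assume Sussmann's bracket condition and a
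Kalman type rank condition. We prove that, in any dimension, every time-optimal trajectory of duration
$t_f$ in a given compact set consists of at most $N(1+t_f)$ bang and boundary arcs. The constant is locally
uniform in the parameters, and no constraint qualification or non-saturation assumption is made. For compact
subanalytic data and bounded times, the optimal synthesis with respect to the parameters is therefore finite.
The constant $1$ in Sussmann's condition cannot be increased: for every larger value we construct
a three-dimensional problem which chatters at a single constraint of order two.
\end{abstract}

\subjclass[2020]{49K15, 49J30, 49N60, 49N35}
\keywords{Geometric optimal control; state constraints; bounds on the number of switchings; subanalytic synthesis; chattering}
\maketitle

\section*{Introduction}

This article starts from the electric car studied by Cots \cite{Cots}. Its normalized current $x_1$,
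position $x_2$ and speed $x_3$ obey
\begin{equation}\label{eq:car}
\dot x_1=a_1x_1+a_2x_3+a_7u,\qquad \dot x_2=a_3x_3,\qquad \dot x_3=a_4+a_5x_1+a_6x_3^2,\qquad |u|\le1,
\end{equation}
with $a_3a_5a_7\neq0$. The constraint $|x_1|\le1$ has order one and the constraint $|x_3|\le1$ has order two.
By shooting and homotopy, Cots computes how the sequence of arcs of a minimum time extremal depends on the
maximal current and the maximal speed. He obtains a diagram with finitely many regions, curves and points,
and notes that it may be incomplete. Such a method can describe the optimal solutions only if they have
finitely many arcs, and if finitely many sequences of arcs occur as the parameters vary. Our purpose is to
prove these two facts for a large class of systems, in any dimension.

Without state constraints, the basic result is Sussmann's bang-bang theorem with bounds on the number of
switchings \cite{Su79}. Such bounds lead to subanalytic syntheses, by an idea which goes back to
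Brunovsk\'y \cite{Br}. With state constraints, a finite arc structure is usually a hypothesis. This is so in
the theory of junction conditions \cite{Ma}, in the analysis of shooting methods \cite{ABG,BH}, and even for
single-input linear systems \cite{W2}. It can fail at constraints of order three, as shown by Robbins
\cite{Ro} and, for time-optimal chains of integrators, by Wang \emph{et al.} \cite{W1}; see also \cite{KZCA}.
Some positive results are known. Bonnard, Faubourg, Launay and Tr\'elat \cite{BFLT} obtained small time
syntheses in dimension two, and in the parabolic case in dimension three, under nondegeneracy assumptions.
For chains of integrators with box constraints, chattering is excluded in \cite{W1} in several cases, while
the second-order bound in chains of length at least five is left open in \cite{W2}. We know of no
counterpart of Sussmann's theorem with state constraints.

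We prove such a theorem (Theorem \ref{thm:main}) for analytic single-input systems which satisfy Sussmann's
condition and a rank condition, with any finite number of constraints of order one or two. The bound is uniform on
compact sets of states and parameters. The boundary controls may saturate, several constraints may be active
together, and opposite constraints may meet. A statement about families has to allow for degenerate cases:
for instance, a boundary control is identically equal to $1$ along one of the curves of the diagram of \cite{Cots}.
The theorem covers the car for all values of its parameters, controllable linear systems, feedback
linearizable systems, and the parabolic case in dimension three. For compact subanalytic data and bounded
times, it gives a finite synthesis with respect to the parameters (Theorem \ref{thm:synthesis}).

The restriction on the order cannot be removed, by \cite{W1}. We show that Sussmann's constant is sharp as well
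(Theorem \ref{thm:chattering}): outside the parabolic case, a single constraint of order \emph{two}, with a
non-saturating boundary control, can force chattering in dimension three.

Section \ref{sec:problem} sets the problem and states the results. Sections \ref{sec:admissible} and
\ref{sec:extremals} contain the proof of the bound. The first uses admissibility alone and removes the degenerate
contacts; the second analyzes the adjoint vector. Section \ref{sec:synthesis} deals with the synthesis and
section \ref{sec:chattering} with the chattering examples. Section \ref{sec:conclusion} lists some remaining questions.

\section{The minimum time problem and the main results}\label{sec:problem}

\subsection{Preliminaries}
Let $M\subset\R^n$ and $\Lambda\subset\R^d$ be open. We consider
\begin{equation}\label{eq:system}
\dot x=F_0(x)+u\,F_1(x),\qquad |u|\le1,\qquad c_j(x)\le0\quad(1\le j\le r).
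\end{equation}
The vector fields $F_0,F_1$ and the functions $c_j$ depend on a parameter $\lambda$, and are real analytic
in $(x,\lambda)\in M\times\Lambda$. An \emph{admissible trajectory} is a solution $(x(\cdot),u(\cdot))$ of
\eqref{eq:system} on an interval $[0,t_f]$, with $u$ measurable. It is \emph{time-optimal} if no admissible
trajectory joins its end points in less time.

\subsubsection*{Notation}
We write $F\cdot c$ for the Lie derivative, and $[F,G]\cdot c=F\cdot(G\cdot c)-G\cdot(F\cdot c)$. We set
$X_k=\ad^kF_0\cdot F_1$, that is, $X_0=F_1$ and $X_{k+1}=[F_0,X_k]$.

\subsubsection*{Assumptions}
\begin{enumerate}
\item[$(\mathbf A_1)$] Each $c_j$ has order $m_j\in\{1,2\}$. This means that
$g_j:=F_1\cdot(F_0^{m_j-1}\cdot c_j)$ does not vanish on $\{c_j=0\}$, and that $F_1\cdot c_j\equiv0$ if $m_j=2$.
\item[$(\mathbf A_2)$] Near each point of $M\times\Lambda$ there is an $\ell$ such that $X_0,\dots,X_\ell$ span $\R^n$ and
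\[
[F_1,X_k]=\sum_{i\le k}\alpha_{ki}X_i+\beta_kX_{k+1},\qquad |\beta_k|<1\qquad(1\le k<\ell),
\]
with continuous coefficients.
\end{enumerate}
The bracket relation is the condition of \cite{Su79}. If $(\mathbf A_2)$ holds for some $\ell$, it holds for
all larger ones, so we take $\ell\ge2$. Note that $X_1\cdot c_j=-g_j$ when $m_j=2$.

For a constraint $c$ of order $m$ we drop the index and define, near $\{c=0\}$,
\[
e=F_0^{m-1}\cdot c,\qquad u_c=-\frac{F_0^m\cdot c}{g},\qquad F_c=F_0+u_cF_1 .
\]
Along any trajectory,
\begin{equation}\label{eq:cm}
c^{(m)}=\dot e=g\,(u-u_c).
\end{equation}

\subsubsection*{Definitions}
The \emph{contact set} of $c_j$ is $\{t: c_j(x(t))=0\}$. A time is \emph{free} if it lies in no contact set.
A \emph{bang arc} is an interval on which $u=1$ a.e.\ or $u=-1$ a.e. A \emph{boundary arc} is an interval on
which some constraint $c$ vanishes identically; there $u=u_c(x)$. A time in $(0,t_f)$ is a \emph{break time} if none of
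its neighborhoods is a bang or boundary arc. On an open interval without break times, $x$ and $u$ are analytic,
so the interval is a single arc. Counting arcs thus amounts to counting break times.

\subsection{Necessary optimality conditions}
Let $t_-<t_+$ be free times of an admissible trajectory. A \emph{multiplier} on $[t_-,t_+]$ is a pair
$(p,\mu)\neq0$, where $p$ is a covector of bounded variation and each $\mu_j$ is a finite nonnegative measure
carried by the contact set of $c_j$, such that
\begin{equation}\label{eq:pmp}
\dd p=-p\,(F_0'+uF_1')\,\dd t+\sum_jc_j'\,\dd\mu_j,\qquad u\,\Phi=|\Phi|\ \text{ a.e.},\qquad
\Phi:=\langle p,F_1\rangle .
\end{equation}

\begin{dfntn}
An admissible trajectory is \emph{totally extremal} if it has a multiplier on every interval with free end points.
\end{dfntn}

A time-optimal trajectory is totally extremal. Indeed its restrictions are time-optimal, and the maximum
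principle with state constraints \cite[Chapter 9]{Vi} gives \eqref{eq:pmp} with $(p,\mu,p^0)\ne0$. The
Hamiltonian equals $-p^0$, so $(p,\mu)\ne0$.

\subsection{Statement of the results}

\begin{thrm}\label{thm:main}
Assume $(\mathbf A_1)$ and $(\mathbf A_2)$, and let $K\subset M$ and $P\subset\Lambda$ be compact. There is an $N$ with
the following property. For $\lambda\in P$, every totally extremal trajectory $[0,t_f]\to K$, and in particular
every time-optimal one, is a concatenation of at most $N(1+t_f)$ bang and boundary arcs. Each of its contact sets has at
most $N(1+t_f)$ connected components.
\end{thrm}

For such a trajectory, let $0=t_0<\dots<t_k=t_f$ be the subdivision given by the break times and the end points of the
components of the contact sets. The \emph{structure} of the trajectory records the constraints which are active at
each $t_i$ and on each $(t_i,t_{i+1})$, and whether $u\equiv1$, $u\equiv-1$ or neither holds on $(t_i,t_{i+1})$.

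\begin{thrm}\label{thm:synthesis}
Assume $(\mathbf A_1)$ and $(\mathbf A_2)$. Let $K\subset M$, $P\subset\Lambda$ and $\mathcal B\subset K\times K\times P$ be
compact subanalytic sets, and let $T>0$. For $\lambda\in P$, minimize $t_f\ge0$ over the admissible trajectories with
$(x(0),x(t_f),\lambda)\in\mathcal B$. Assume that those with $t_f\le T$ stay in $K$, and let $P_T$ be the set of $\lambda$ for which there is one.

Then the minimum time is a subanalytic function on $P_T$. Moreover $P_T$ is a finite disjoint union of connected
subanalytic analytic submanifolds, on each of which:
\begin{enumerate}[i)]
\item the minimum time is analytic;
\item the set of structures of the optimal trajectories is finite and constant;
\item each of these structures is realized by optimal trajectories whose initial point and times $t_i$ are analytic in $\lambda$.
\end{enumerate}
\end{thrm}

In particular, the set of optimal structures changes finitely many times along any analytic homotopy $[0,1]\to P_T$.

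When $n=3$ and $X_0,X_1,X_2$ form a frame, $(\mathbf A_2)$ reduces to $|\beta_1|<1$. This is the parabolic case of
the classification of fold points \cite{Ku}.

\begin{thrm}\label{thm:chattering}
Let $\beta$ be a real number with $|\beta|>1$. There is an analytic system \eqref{eq:system} near $0\in\R^3$ with these properties:
\begin{enumerate}[i)]
\item $X_0,X_1,X_2$ form a frame and $\beta_1(0)=\beta$;
\item there is one constraint, of order two, and the control on its boundary arcs is a constant in $(-1,1)$;
\item for some targets arbitrarily close to $0$, time-optimal trajectories from $0$ exist, and each of them has
infinitely many switchings, infinitely many contact times and no boundary arc.
\end{enumerate}
\end{thrm}

\subsection{Application to triangular systems and to the electric car}
Call the system \emph{triangular} if
\[
\dot x_1=f_1(x)+f_0(x)\,u,\qquad \dot x_k=f_k(x_{k-1},\dots,x_n)\quad(2\le k\le n),
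\]
where $f_0$ and the $\partial f_k/\partial x_{k-1}$ do not vanish. Then
$\vect(X_0,\dots,X_k)=\vect(\partial_1,\dots,\partial_{k+1})$ for $k<n$. These distributions are involutive, so
$(\mathbf A_2)$ holds with $\beta_k=0$. Feedback linearizable systems are locally of this form.

The car \eqref{eq:car} is triangular in the variables $(x_1,x_3,x_2)$, and its admissible trajectories from a compact set are bounded on
bounded time intervals. So Theorems \ref{thm:main} and \ref{thm:synthesis} apply to it, with all the physical constants
and the end points as parameters. They also apply to a controllable system $\dot x=Ax+bu$ in any polytope whose facet
normals $l_j$ satisfy $(l_jb,\,l_jAb)\ne(0,0)$.

For triangular systems we also get a bang-bang principle in fixed time.

\begin{crllr}
Consider a triangular system satisfying $(\mathbf A_1)$, and compact sets $K\subset M$, $P\subset\Lambda$. There is an $N$ with the following property.
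If $\lambda\in P$, and the admissible trajectories joining two given points in time exactly $t_f$ exist and stay in $K$, then one of them
has at most $N(1+t_f)$ bang and boundary arcs.
\end{crllr}

\begin{proof}
Add the equation $\dot x_{n+1}=x_n$. The system remains triangular and the orders do not change. By Filippov's
theorem one of the trajectories maximizes $\int x_n\,\dd t$. Its restrictions do the same for their own end points and durations.
By the maximum principle it is totally extremal for the extended system, $p_{n+1}$ being the cost multiplier.
Apply Theorem \ref{thm:main} on intervals of length one, resetting $x_{n+1}$ to zero at the start of each.
\end{proof}

\section{Geometric analysis of the admissible trajectories}\label{sec:admissible}

In this section and the next we bound the number of break times in Theorem \ref{thm:main}, by contradiction.
The present section does not use the multipliers.

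\subsection{Crowded sequences}
Suppose there is no bound. Then there is a sequence of totally extremal trajectories in $K$, with parameters in $P$,
and a sequence of compact intervals $I\subset(0,t_f)$ of length $|I|\le1$, such that the number of break times in $I$,
finite or not, tends to infinity. We call such a sequence \emph{crowded}.

We omit the index of the sequence. All statements are meant for large values of the index. The constants $C$ and the
symbols $O(\cdot)$, $o(\cdot)$ are uniform in time, and the first two are also uniform in the index.

\begin{dfntn}
A \emph{refinement} is a subsequence together with compact intervals $J\subset I$ which are still crowded.
A sequence of sets $E\subset I$ is \emph{recurrent} if no refinement is disjoint from it.
\end{dfntn}

We use the following facts freely. A refinement is not a single arc. If $I$ is cut into boundedly many intervals, one
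of them contains a refinement. A recurrent set meets every refinement, and remains recurrent in it. Any
refinement can be cut into a fixed number of consecutive refinements. Cutting in three, we see that it contains a
refinement with both end points in a given recurrent set. \emph{To refine} means to replace $I$ by a refinement.

Refine so that $|I|\to0$ and $(x,\lambda)$ converges uniformly on $I$ to a point $\bar x$. In this section we regard
$\lambda$ as a part of $x$, with $\dot\lambda=0$. Refine again so that each contact set is empty or recurrent, and
discard the constraints of the first kind. For each remaining constraint, $e$ vanishes at the contact times: if $m=2$, these
are interior maxima of the $C^1$ function $c(x(t))$. Hence $c(\bar x)=e(\bar x)=0$ and $g(\bar x)\ne0$.

The \emph{type} of $c$ is $(m,\sigma)$, where $\sigma=\pm1$ is the sign of $g(\bar x)$. Let $E_m^\sigma\subset I$ be the
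union of the contact sets of type $(m,\sigma)$, and $E_m=E_m^+\cup E_m^-$. These sets are closed.

\subsection{Two asymptotic lemmas}

\begin{lmm}\label{lem:dominant}
Let $E$ be recurrent. Along a subsequence, there are $t_0\in E$ and a side of $t_0$ with the following property.
Let $D$ be fixed and let $a_0,\dots,a_D$ be numbers or vectors, depending on the index and not all zero. Then there are
a $k$ with $a_k\ne0$ and a refinement $J$, strictly on that side of $t_0$, such that
\[
|a_i|\,|t-t_0|^i=o\big(|a_k|\,|t-t_0|^k\big)\qquad(i\ne k,\ t\in J).
\]
\end{lmm}

\begin{proof}
Take a set $S_0$ of $4^L$ break times, with $L\to\infty$. Bisect the convex hull of $S_i$, and let $S_{i+1}$ be the
part of $S_i$ in the closed half which contains more points. Since $S_L$ has at least $2^L$ points, its hull is a refinement and
contains some $t_0\in E$. Let $d_i$ be the diameter of $S_i$. For $i\le L$, some point of $S_i$ is at a distance
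$s_i\in[d_i/2,d_i]$ from $t_0$, and $s_{i+2}\le d_i/4\le s_i/2$. So on one side of $t_0$ there are at least $L/4$ break
times whose distances to $t_0$ differ pairwise by a factor at least $2$.

For two nonzero terms $|a_i|s^i$ and $|a_j|s^j$, the set of $s>0$ where their ratio lies in $[1/L,L]$ is an interval.
It contains at most $1+2\log_2L$ of these distances. Remove all these intervals. Boundedly many intervals remain, and
on each of them one term exceeds all the others by a factor $L$. One of them gives a refinement.
\end{proof}

The next lemma says that an analytic function behaves like a monomial along an approximate integral curve, provided
the error is controlled by the function itself. The use of Noetherianity to bound switchings is classical, see \cite{Su82}.

\begin{lmm}\label{lem:monomial}
Let $G$ be a vector field and $f$ a vector-valued function, both fixed and analytic near $\bar x$. Let $z$ be a sequence of Lipschitz
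curves on $I$ converging uniformly to $\bar x$, and let $E$ be recurrent. Assume that
\begin{equation}\label{eq:defect}
\int_{t_1}^{t_2}|\dot z-G(z)|\,\dd t\le o(1)\max_{[t_1,t_2]}|f(z)|\qquad\text{for all }t_1<t_2\text{ in }E.
\end{equation}
Then there is a refinement $J$, with end points in $E$, for which one of the following holds:
\begin{enumerate}[(a)]
\item $f(z)\equiv0$ on $J$;
\item there are $t_0\in E\setminus J$, a fixed integer $k\ge0$ and $a\ne0$ such that, for $t\in E\cap J$ and all $\tau$ in the closed interval between $t_0$ and $t$,
\[
f(z(\tau))=a\,|\tau-t_0|^k+o\big(|a|\,|t-t_0|^k\big).
\]
In particular, some component of $f(z)$ has a constant strict sign on $E\cap J$.
\end{enumerate}
\end{lmm}

\begin{proof}
The ring of analytic germs at $\bar x$ is Noetherian. So for some $D$ we have
$G^{D+1}\cdot f=\sum_{i\le D}A_i\,(G^i\cdot f)$ near $\bar x$, with analytic matrices $A_i$. Take $t_0$ from Lemma
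\ref{lem:dominant}. Let $\zeta$ be the integral curve of $G$ with $\zeta(t_0)=z(t_0)$, and let
$a_i=(G^i\cdot f)(z(t_0))/i!$. Along $\zeta$, the vector $(G^i\cdot f)_{i\le D}$ solves a linear equation with bounded
coefficients. Hence
\[
f(\zeta(\tau))=\sum_{i\le D}a_i(\tau-t_0)^i+O\big(|\tau-t_0|^{D+1}\max_i|a_i|\big).
\]
For $t\in E$, Gronwall's lemma and \eqref{eq:defect} give $\max|f(z)-f(\zeta)|\le o(1)\max|f(z)|$, the maxima being
taken between $t_0$ and $t$. Therefore $\max|f(z)-f(\zeta)|\le o(1)\max|f(\zeta)|$. If all the $a_i$ vanish along a
subsequence, we get (a). Otherwise Lemma \ref{lem:dominant} gives (b), with $a=\pm a_k$.
\end{proof}

\subsection{Projections onto the boundary}
The first projection below is the usual Goh reduction along $F_1$.

\begin{lmm}\label{lem:projection}
Let $c$ be a constraint of order $m$. Near $\bar x$ there are analytic retractions $\pi_1$ onto $\Sigma=\{e=0\}$ and
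$\pi$ onto $\Gamma=\{c=e=0\}$ with the following properties.
\begin{enumerate}[i)]
\item The curve $z=\pi_1(x)$ satisfies $\dot z=F_c(z)+O(|e(x)|)$. Every constraint $\tilde c$ of order one can be written
$\tilde c=\tilde c\circ\pi_1+\chi\,e$.
\item The curve $z=\pi(x)$ satisfies $\int_{t_1}^{t_2}|\dot z-F_c(z)|\,\dd t\le o(1)\max_{[t_1,t_2]}|c(x)|$ for all $t_1<t_2$ in $I$. Every
constraint $\tilde c$ of order $m$ can be written $\tilde c=\tilde c\circ\pi+\chi\,c$.
\end{enumerate}
In both cases $\chi$ is analytic and $\chi(\bar x)=\tilde g(\bar x)/g(\bar x)$.
\end{lmm}

\begin{proof}
Since $F_1\cdot e=g\ne0$, the set $\Sigma$ is a hypersurface transverse to $F_1$. Let $\pi_1$ be the projection along
the orbits of $F_1$. Then $\dot z=(F_c\cdot\pi_1)(x)$. The field $F_c$ is tangent to $\Sigma$, so $F_c\cdot\pi_1=F_c$
on $\Sigma$. As $|x-\pi_1(x)|=O(|e|)$, the estimate in i) follows. The function $\tilde c-\tilde c\circ\pi_1$ vanishes on $\Sigma$, so it is
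divisible by $e$. Applying $F_1$ gives $\chi(\bar x)$. If $m=1$, ii) follows with $\pi=\pi_1$.

Let $m=2$. The field $Y=X_1-g^{-1}(X_1\cdot e)F_1$ is tangent to $\Sigma$, and $Y\cdot c=-g\ne0$. Let $\pi$ be $\pi_1$
followed by the projection of $\Sigma$ onto $\Gamma$ along the orbits of $Y$. Then $F_1\cdot\pi\equiv0$, and
$X_1\cdot\pi=0$ on $\Sigma$. We have $\dot z=V(x)$ with $V=F_0\cdot\pi$, and $F_1\cdot V=-X_1\cdot\pi$ vanishes on $\Sigma$.
Also $c\circ\pi_1=c$, and $V=F_c$ on $\Gamma$ because $F_c$ is tangent to $\Gamma$. Thus
\[
V(x)=V(\pi_1(x))+O(e^2)=F_c(z)+O(|c|+e^2).
\]
Here $e=\dot c$, and $\int\dot c^2=[c\,\dot c]-\int c\,\ddot c\le o(1)\max|c|$, since $\dot c=o(1)$, $\ddot c=O(1)$ and $|I|\to0$.

Finally, $\pi=\pi_1$ on $\{c=0\}$, and $\tilde c\circ\pi_1=\tilde c$ if $\tilde c$ has order two. So $\tilde c-\tilde c\circ\pi$ is
divisible by $c$. Applying $X_1$ gives $\chi(\bar x)$.
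\end{proof}

\subsection{Saturation and simultaneous contacts}
We now show that the usual qualification assumptions can be obtained by refining.

\begin{prpstn}\label{prop:qualified}
We may refine so that:
\begin{enumerate}[i)]
\item for each constraint $c$, we have $|u_c(x(t))|<1$ at every $t\in I$ where $e(x(t))=0$;
\item the four sets $E_m^\sigma$ are pairwise disjoint.
\end{enumerate}
\end{prpstn}

\begin{proof}
Both properties persist in refinements, so we treat one constraint, or one pair, at a time.

i) Fix $\eps=\pm1$. Let $f=1-\eps u_c$, and let $E$ be the recurrent set $\{t: e(x(t))=0\}$. We have $\eps(u-u_c)\le f(x)$. By
\eqref{eq:cm}, for $t_1<t_2$ in $E$,
\begin{equation}\label{eq:balance}
0=\int_{t_1}^{t_2}|g|\,\eps(u-u_c)\,\dd t\le\int_{t_1}^{t_2}|g|\,f(x)\,\dd t .
\end{equation}
The positive and negative parts of the first integrand have equal integrals. Hence
$\int_{t_1}^{t_2}|u-u_c|\le C|I|\max_{[t_1,t_2]}|f(x)|$, and Lemma \ref{lem:monomial} applies with $z=x$ and $G=F_c$.
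In case (a), $u=u_c=\eps$ on $J$, which is impossible. In case (b), \eqref{eq:balance} between $t_0$ and a point of $E\cap J$ forces $a>0$. So $f(x)>0$ on $E\cap J$.

ii) Let $c$ and $\tilde c$ have different types, with $m\ge\tilde m$. We apply Lemma \ref{lem:monomial} with $E$ the contact set
of $c$, $G=F_c$ and $f=\tilde c$.

If $m=\tilde m$, take $z=\pi(x)$. Then $f(z)+\chi c(x)\le0$ with $\chi(\bar x)<0$ and $c(x)\le0$. So $|c(x)|\le C|f(z)|$, and
\eqref{eq:defect} follows from Lemma \ref{lem:projection} ii).

If $m=2$ and $\tilde m=1$, take $z=\pi_1(x)$. Then $\chi\dot c\le|f(z)|$, and $\int\dot c=0$ between two times of $E$. So
$\int|\dot c|\le C|I|\max|f(z)|$ between these times, and \eqref{eq:defect} follows from Lemma \ref{lem:projection} i).

In both situations, case (a) would make $J$ a boundary arc of $c$. So (b) holds. At the times of $E\cap J$ we have $z=x$, and therefore $\tilde c(x)\ne0$.
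\end{proof}

From now on Proposition \ref{prop:qualified} is in force. By \eqref{eq:cm}, if $c$ has type $(m,\sigma)$, then near any time where $e=0$,
\begin{equation}\label{eq:signs}
u=\sigma\ \Longrightarrow\ c^{(m)}>0,\qquad\qquad u=-\sigma\ \Longrightarrow\ c^{(m)}<0 .
\end{equation}
These inequalities and the disjointness of the $E_m^\sigma$ need not be uniform along the sequence. They will never enter a constant.

\subsection{Constraints of the same type}
The proof of Theorem \ref{thm:main} will end by reaching one of the two following situations.

\begin{prpstn}\label{prop:forbidden}
There is no refinement $J$ such that
\begin{enumerate}[i)]
\item $J\subset E_1$, or
\item for some $\sigma$, $u=-\sigma$ a.e.\ on $J\setminus E_2^\sigma$.
\end{enumerate}
\end{prpstn}

\begin{proof}
Otherwise refine so that $J=I$. In case i), $I=E_1^\sigma$ for some $\sigma$ by connectedness, and we set $m=1$. In case ii) we set
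$m=2$; the set $E_2^\sigma$ is not empty since $I$ is not a bang arc. Let $E=E_m^\sigma$. Number the constraints of type $(m,\sigma)$ as
$c=c_1,c_2,\dots,c_q$. Let $f=(c_1,\dots,c_q)$ and $z=\pi(x)$, where $\pi$ is attached to $c$. By Lemma \ref{lem:projection},
\begin{equation}\label{eq:same}
c_j(x)=f_j(z)+\chi_j\,c(x),\qquad \chi_j(\bar x)>0.
\end{equation}
At each time of $E$ some $c_j(x)$ vanishes, so $|c(x)|\le C|f(z)|$ on $E$.

In case ii), on a component of $I\setminus E$, \eqref{eq:signs} gives $\ddot c<0$ wherever $\dot c=0$. So $|c|=-c$ has no
interior local maximum there. In both cases, then, $\max|c(x)|\le C\max|f(z)|$ between any two times of $E$, and Lemma
\ref{lem:monomial} applies with $G=F_c$.

Case (a) gives a boundary arc, which is impossible. In case (b), some $f_j(z)$ has a constant strict sign on the part of $E$ in a refinement. By
\eqref{eq:same}, this refinement has no contact with $c$ if the sign is positive, and no contact with $c_j$ if it is negative. But all the contact sets are recurrent.
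\end{proof}

We now choose the interval on which the maximum principle will be applied. This choice is what will prevent the multiplier from
degenerating (on this phenomenon see \cite{Ar}).

\begin{lmm}\label{lem:ends}
We may refine so that $I=[t_-,t_+]$ has free end points and contains break times $d_\pm$ with
$t_-<d_-<d_+<t_+$ and $E_2\subset(d_-,d_+)$.
\end{lmm}

\begin{proof}
The free times are recurrent. Otherwise a refinement is covered by the four disjoint closed sets $E_m^\sigma$, hence by one of them. This contradicts Proposition \ref{prop:forbidden}.

The break times outside $E_2$ are recurrent too. Otherwise take a refinement $J$ whose break times all lie in $E_2$ and include its end
points. Each component of $J\setminus E_2$ is a single arc. It is a bang arc, because $E_1$ is closed and disjoint from $E_2$. If it has an
end in $E_2^\sigma$, then $u=-\sigma$ on it by \eqref{eq:signs}. So no component joins $E_2^+$ to $E_2^-$. These are disjoint
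compact sets, so only one of them meets $J$. This contradicts Proposition \ref{prop:forbidden} ii).

Cutting $I$ in five, we find $t_-<d_-<d_+<t_+$ with $t_\pm$ free, $d_\pm$ break times outside $E_2$, and $[d_-,d_+]$
crowded. If $[d_+,t_+]$ meets $E_2$, replace $t_+$ by a time slightly before the first point of the intersection. This time is free,
since that point is not in $E_1$. Treat $t_-$ in the same way.
\end{proof}

\section{Geometric analysis of the extremals}\label{sec:extremals}

Fix a multiplier $(p,\mu)$ on the interval $I$ of Lemma \ref{lem:ends}. Let $\vphi_k=\langle p,X_k\rangle$, so that $\Phi=\vphi_0$, and write
$\Psi=\vphi_1$. By \eqref{eq:pmp},
\begin{equation}\label{eq:phik}
\dd\vphi_k=\big\langle p,\,X_{k+1}+u[F_1,X_k]\big\rangle\,\dd t+\sum_j(X_k\cdot c_j)\,\dd\mu_j .
\end{equation}
The change $(t,F_0,F_1,p)\to(-t,-F_0,-F_1,-p)$ preserves the assumptions, \eqref{eq:pmp} and the conclusions of section
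\ref{sec:admissible}. We call it time reversal.

\subsection{The junction conditions}
For piecewise smooth controls, conditions of the following kind are classical \cite{Ma,BFLT,Cots}. Here the contact sets are arbitrary closed sets.
We use a standard fact \cite[Proposition 3.92]{AFP}: if $\vphi$ has bounded variation, the non-atomic part of $\dd\vphi$ vanishes on
$\{\vphi=0\}$.

Let $\theta$ be the indicator function of $I\setminus E_1$, and let $\kappa=\sum_{m_j=2}g_j\mu_j$. Since $E_2^+$ and $E_2^-$ are disjoint,
$\sum_{m_j=2}\mu_j\le C|\kappa|$.

\begin{lmm}\label{lem:junction}
The function $\Phi$ is Lipschitz, $\Phi=0$ on $E_1$, and $\sigma\Phi\le0$ on $E_2^\sigma$. We have $\sum_{m_j=1}\dd\mu_j\le C|\Psi|\,\dd t$, and
\begin{gather}
\dot\Phi=\theta\,\Psi,\qquad \dd\Psi=\rho\,\dd t-\dd\kappa,\qquad \rho=b_1\vphi_2+O(|\Phi|+|\Psi|),\label{eq:PhiPsi}\\
\dd\vphi_k=\Big(b_k\vphi_{k+1}+O\Big(\sum_{i\le k}|\vphi_i|\Big)\Big)\dd t+O(1)\,\dd|\kappa|\qquad(2\le k\le\ell),\label{eq:chain}
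\end{gather}
where $b_\ell=0$ and $1/C\le b_k\le C$ for $1\le k<\ell$.
\end{lmm}

\begin{proof}
By \eqref{eq:phik}, $\dd\Phi=\Psi\,\dd t+\sum_{m_j=1}g_j\,\dd\mu_j$. Let $t\in E_1^\sigma$. If $\sigma\Phi(t^+)>0$, then $u=\sigma$ just after $t$.
If $\sigma\Phi(t^-)<0$, then $u=-\sigma$ just before $t$. By \eqref{eq:signs}, both violate a constraint. As the jump of $\sigma\Phi$ at $t$ is
nonnegative, $\Phi(t^\pm)=0$. So $\Phi$ is continuous and vanishes on $E_1$. Hence $\dd\Phi=0$ on $E_1$, which gives $\dot\Phi=\theta\Psi$ and
$\sum_{m_j=1}g_j\,\dd\mu_j=-\Psi\,\dd t$ on $E_1$. There is no cancellation in this sum, because $E_1^+$ and $E_1^-$ are disjoint.

If $t\in E_2^\sigma$ and $\sigma\Phi(t)>0$, then $u=\sigma$ near $t$, and again a constraint is violated. The other equations follow from
\eqref{eq:phik} and $(\mathbf A_2)$, with $b_k=1+u\beta_k$ as in \cite{Su79}. For $k=\ell$ we use that $X_0,\dots,X_\ell$ span $\R^n$.
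\end{proof}

\subsection{Estimates of the multiplier}
The measure $\kappa$ perturbs every equation of the chain \eqref{eq:chain}. The main point is that its total variation is controlled by the current value of $\Psi$.

In this subsection $t_0\in(t_-,t_+)$ is a zero of $\Phi$, and $t\in(t_0,t_+)$ is a continuity point of $p$.

\begin{lmm}\label{lem:kappa}
We have $|\kappa|\big((t_0,t)\big)\le|\Psi(t)|+\int_{t_0}^t|\rho|$.
\end{lmm}

\begin{proof}
Let $(\tau_1,\tau_2)$ be a component of $\{\Phi\ne0\}\cap(t_0,t)$, and let $\eps$ be the sign of $\Phi$ on it. There $\dot\Phi=\Psi$ and
$-\eps\kappa=|\kappa|$, by Lemma \ref{lem:junction}. Since $\Phi(\tau_1)=0$, we have $\eps\Psi(\tau_1^+)\ge0$. Integrating \eqref{eq:PhiPsi},
\begin{equation}\label{eq:component}
|\Psi(\tau_1^+)|+|\kappa|\big((\tau_1,\tau_2)\big)-\eps\Psi(\tau_2^-)\le\int_{\tau_1}^{\tau_2}|\rho| .
\end{equation}
The term $-\eps\Psi(\tau_2^-)$ equals $|\Psi(\tau_2^-)|$ if $\tau_2<t$, and is at least $-|\Psi(t)|$ if $\tau_2=t$.

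The rest of $\kappa$ is carried by $W=E_2\cap\{\Phi=0\}\cap(t_0,t)$. Near $\tau\in W$ we have $\dot\Phi=\Psi$. So $\Psi(\tau^+)=0$ unless $\tau$ is
the left end of a component, and $\Psi(\tau^-)=0$ unless it is the right end of one. The atoms of $\kappa$ in $W$ are therefore bounded by the end terms
of \eqref{eq:component}. Outside a countable set, $\Psi=0$ on $W$, so the non-atomic part of $\kappa$ equals $\rho\,\dd t$ on $W$. Summing gives the result.
\end{proof}

Set $s=t-t_0$, $a_i=\vphi_{i+2}(t_0^+)$ for $0\le i\le\ell-2$, and
\[
\Delta(t)=\max_i|a_i|s^i,\qquad Q(t)=\sup_{(t_0,t)}|\Psi|+|\kappa|\big((t_0,t)\big),\qquad S(t)=\max_i\,s^i\sup_{(t_0,t)}|\vphi_{i+2}| .
\]

\begin{lmm}\label{lem:rho}
We have $S\le C(\Delta+|\Psi(t)|)$ and $Q\le C(s\Delta+|\Psi(t)|)$. For a.e.\ $t$,
\begin{equation}\label{eq:rho}
\rho(t)=\sum_ia_i\,\omega_i(t)\,s^i+O\big(s\Delta(t)+|\Psi(t)|\big),\qquad 1/C\le\omega_i\le C .
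\end{equation}
\end{lmm}

\begin{proof}
On $(t_0,t)$ we have $|\Phi|\le sQ$, so $\int_{t_0}^t|\rho|\le Cs(S+Q)$. By Lemma \ref{lem:kappa} and \eqref{eq:PhiPsi},
$Q\le3|\Psi(t)|+3\int_{t_0}^t|\rho|$. Since $s\le|I|\to0$, we get
\begin{equation}\label{eq:Q}
Q\le C\big(|\Psi(t)|+sS\big).
\end{equation}
For a.e.\ $\tau\in(t_0,t)$, and for $\tau=t$, \eqref{eq:chain} gives
\[
\vphi_{i+2}(\tau)=a_i+\int_{t_0}^\tau b_{i+2}\,\vphi_{i+3}+O\big(s^{-i}(sS+Q)\big).
\]
By descending induction from $i=\ell-2$,
\[
\vphi_{i+2}(\tau)=\sum_{j\ge i}a_j\,\omega_{ij}(\tau)\,(\tau-t_0)^{j-i}+O\big(s^{-i}(sS+Q)\big),
\]
where the $\omega_{ij}$ come from iterated integrals of the $b_k$ and lie in $[1/C,C]$. Thus $S\le C(\Delta+sS+Q)$. With \eqref{eq:Q}, this
gives the bounds on $S$ and $Q$. The case $i=0$, $\tau=t$ and \eqref{eq:PhiPsi} then give \eqref{eq:rho}.
\end{proof}

\subsection{Nondegeneracy of the adjoint vector}

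\begin{lmm}\label{lem:escape}
Let $t_0\in(t_-,t_+)$ be a zero of $\Phi$. Assume that $\max_i|a_i|\le C|\Psi(t_0^+)|$, and that $p$ does not vanish a.e.\ on any interval $(t_0,t)$. Then there is
$t_1\in[t_0,t_+]$ such that $(t_0,t_1)\subset E_1$ and $(t_1,t_+)$ is a bang arc.
\end{lmm}

\begin{proof}
By Lemma \ref{lem:rho}, $\Delta\le CQ\le C(s\Delta+|\Psi(t)|)$. So $\Delta$, $S$ and $Q$ are all $O(|\Psi(t)|)$. If $\Psi(t)=0$ at a continuity point, then all the $\vphi_k$ vanish
on $(t_0,t)$, and so does $p$. Hence $\Psi\ne0$ a.e.\ on $(t_0,t_+)$. By \eqref{eq:rho}, $\rho=\gamma\Psi$ with $\gamma$ bounded. As $\Phi\,\dd\kappa\le0$,
\[
\dd\big(e^{-\int\gamma}\,\Phi\Psi\big)\ge e^{-\int\gamma}\,\theta\Psi^2\,\dd t .
\]
Let $t_1$ be the infimum of the open set $(t_0,t_+)\setminus E_1$. Then $\Phi(t)\Psi(t^-)>0$ for all $t>t_1$. So $\Phi$ does not vanish on $(t_1,t_+)$.
\end{proof}

\begin{prpstn}\label{prop:nonzero}
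No one-sided limit of $p$ vanishes in $I$.
\end{prpstn}

\begin{proof}
Let $Z$ be the closed set of times where one does. If $p=0$ a.e., then $\mu=0$ by Lemma \ref{lem:junction}, which is excluded. So $Z\neq I$. Suppose $Z\ne\emptyset$. Up to time reversal, there
is $t_0\in Z$ which is the left end of an open interval in $I\setminus Z$.

Outside $E_2$ we have $|\dd p|\le C|p|\,\dd t$ by Lemma \ref{lem:junction}. So $t_0\in E_2$, by Gronwall's lemma. By continuity $\Phi(t_0)=0$. Either $p(t_0^+)=0$, or
$p(t_0^-)=0$ and $|p(t_0^+)|\le C|\kappa(\{t_0\})|=C|\Psi(t_0^+)|$. In both cases Lemma \ref{lem:escape} applies, and $t_1=t_0$ because $t_0\notin E_1$.
So $(t_0,t_+)$ is a bang arc. But it contains the break time $d_+$ of Lemma \ref{lem:ends}.
\end{proof}

\subsection{The bound on the number of arcs}
The zeros of $\Phi$ in $(t_-,t_+)$ are recurrent, since an interval without them is a bang arc. Take $t_0$ in this set from Lemma \ref{lem:dominant}.
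Up to time reversal, the side given by the lemma is $t>t_0$. Let $a_i=\vphi_{i+2}(t_0^+)$.

Suppose that all the $a_i$ vanish along a subsequence. By Proposition \ref{prop:nonzero}, Lemma \ref{lem:escape} applies. As $[t_0,t_+]$ is crowded,
some refinement lies in $E_1$. This contradicts Proposition \ref{prop:forbidden} i).

So the $a_i$ are not all zero. By Lemma \ref{lem:dominant}, there is a refinement $J$ on which one term of the sum in \eqref{eq:rho} dominates the others
and $s\Delta$. Hence there is a sign $\sigma$ such that
\[
\rho=\hat\rho+\gamma\Psi,\qquad \sigma\hat\rho>0\quad\text{a.e.\ on }J,
\]
with $\gamma$ bounded and measurable. Outside $E_2^\sigma$ we have $\sigma\kappa\le0$. By \eqref{eq:PhiPsi},
\begin{equation}\label{eq:monotone}
\sigma e^{-\int\gamma}\,\Psi\ \text{ is strictly increasing on every interval in }J\setminus E_2^\sigma .
\end{equation}

\emph{First case: there is no constraint of type $(2,\sigma)$.} By \eqref{eq:monotone}, $\Psi$ has a constant strict sign on a further refinement. There $\Phi$ is monotone, since
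$\dot\Phi=\theta\Psi$. Its zeros are recurrent, so $\Phi\equiv0$ on a further refinement. Then $\theta=0$ a.e., and this refinement lies in the closed set $E_1$. This contradicts
Proposition \ref{prop:forbidden} i).

\emph{Second case: there is one.} Then $E_2^\sigma$ is recurrent, and we may take the end points of $J$ in it. Let $(\tau_1,\tau_2)$ be a component of $J\setminus E_2^\sigma$.
By \eqref{eq:monotone} there is $\tau\in[\tau_1,\tau_2]$ with $\sigma\Psi<0$ on $(\tau_1,\tau)$ and $\sigma\Psi>0$ on $(\tau,\tau_2)$. So $\sigma\Phi$ is nonincreasing on $[\tau_1,\tau]$ and
nondecreasing on $[\tau,\tau_2]$. It is strictly monotone near $\tau_1$ and near $\tau_2$, where $\theta=1$. By Lemma \ref{lem:junction}, $\sigma\Phi\le0$ at both ends. Hence $\sigma\Phi<0$ on
$(\tau_1,\tau_2)$, and $u=-\sigma$ a.e.\ on $J\setminus E_2^\sigma$. This contradicts Proposition \ref{prop:forbidden} ii).

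So no crowded sequence exists. The number of break times in an interval of length one is bounded, which proves the first assertion of Theorem \ref{thm:main}. \qed

\section{Synthesis with respect to the parameters}\label{sec:synthesis}

We pass from the bound to the synthesis as in \cite{Br}. \emph{Definable} means definable in the o-minimal structure $\R_{\mathrm{an}}$.
We use the following facts \cite{DM94,DM96}. The bounded definable sets are the bounded subanalytic sets, and definability is preserved by first-order formulas. The fibers of a
definable family have a bounded number of components. Definable selections exist. Given finitely many definable sets and maps, there is a finite partition into connected definable analytic
submanifolds, compatible with the sets, on which the maps are analytic.

Every arc is an integral curve of one of finitely many analytic fields $G$. Either $G=F_0\pm F_1$ and the arc lies in $K_G=K\times P$, or $G=F_{c_j}$ and it lies in
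$K_G=(K\times P)\cap\{c_j=0\}$. Consider the triples $(x,\lambda,t)$, with $0\le t\le T$, for which the integral curve from $(x,\lambda)$ stays in $K_G$ on $[0,t]$. They form a compact subset of the open domain of the flow of $G$.
Cover it by finitely many closed boxes contained in this domain. On these boxes the flow is definable, and so are the constraints and the control along it.

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
Take $T=1$ above. On an arc of duration at most one, the zero set of $c_j$ is a fiber of a definable family. So it has a bounded number of components.
The trajectory is made of $O(1+t_f)$ such arcs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:synthesis}]
For $\lambda\in P_T$ optimal trajectories exist, by Filippov's theorem. They are time-optimal between their own end points. By Theorem \ref{thm:main}, their structures belong to a finite list which does not depend on $\lambda$.

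A trajectory with a given structure $\mathcal S$ is determined by $(\lambda,x(0),t_1,\dots,t_k)$, since $\mathcal S$ tells which field to follow on each interval. Let $\mathcal A_{\mathcal S}$ be the set of these tuples which give an admissible trajectory in $K$ with
structure $\mathcal S$, with $t_f\le T$, and satisfying the boundary condition. All these requirements are first-order formulas in the definable flows. So $\mathcal A_{\mathcal S}$ is definable.

The minimum time is the least value of $t_k$ over the fibers of the finitely many $\mathcal A_{\mathcal S}$, so it is definable. So is the subset $\mathcal O_{\mathcal S}\subset\mathcal A_{\mathcal S}$ where it is attained. Choose a definable selection of
$\mathcal O_{\mathcal S}$ over its projection to $P_T$. Take a partition of $P_T$ compatible with these projections, on which the minimum time and the selections are analytic. It has properties i)--iii).
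\end{proof}

\section{Chattering outside the parabolic case}\label{sec:chattering}

We prove Theorem \ref{thm:chattering}. We tune the system so that small excursions from the boundary cost nothing at leading order. The next terms then force their lengths to shrink near the origin.

\subsection{The model}
Let $|\beta|>1$. Define $A,B>0$, $u_0\in(-1,1)$ and $h\in(0,B)$ by
\[
A+B=2,\qquad \frac{2A}{B}=\frac{\beta+1}{\beta-1},\qquad u_0=1-A,\qquad h=\frac{2AB}{2A+B}.
\]
A direct computation gives
\begin{equation}\label{eq:ratio}
\frac{h+2A}{2B-h}=\frac{2A}{B},\qquad\text{hence}\qquad h-2u_0=\frac2\beta .
\end{equation}
In coordinates $(\xi,y,v)$ near $0$, with a constant $R>0$ to be chosen, set
\[
L=(h-\xi^2)\,y-v^2+Ry^2,\qquad F_0=\frac{\partial_\xi+v\,\partial_y-u_0\,\partial_v}{1+L},\qquad F_1=\frac{\partial_v}{1+L},\qquad c=-y .
\]
The constraint has order two, and $u=u_0$ on its boundary arcs. We have $X_1\cdot\xi=-2v/(1+L)^3$, and $X_1\cdot y=-1$ at $0$. So at $0$ the fields $X_0,X_1$ span $\ker\dd\xi$, and
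\[
[F_1,X_1]\cdot\xi=-2,\qquad X_2\cdot\xi=2u_0-h=-2/\beta .
\]
This proves i) and ii).

Take the target $(\delta,0,0)$ with $\delta>0$ small, and use $\xi$ as the independent variable. The transfer time is $\delta+\int_0^\delta L\,\dd\xi$. So the problem is to minimize $\int_0^\delta L\,\dd\xi$ subject to
\[
y'=v,\qquad v'=w:=u-u_0\in[-B,A],\qquad y\ge0,\qquad y=v=0\ \text{ at }\xi=0\text{ and }\xi=\delta .
\]
All competitors satisfy $|v|\le2\delta$ and $y\le\delta^2$. A minimizer exists by the Arzel\`a--Ascoli theorem.

\subsection{The cost of a bump}
A \emph{bump} on an interval is a function $y$ with $y=y'=0$ at both ends and $y''=A,-B,A$ on three consecutive subintervals. It is determined by the interval. If $V$ is its maximal slope, the three lengths are $V/A$, $2V/B$, $V/A$, and
\[
\int y'^2=\frac{2V^3}{3}\Big(\frac1A+\frac1B\Big),\qquad \int y=\frac{V^3}{3}\Big(\frac1A+\frac1B\Big)\Big(\frac1A+\frac2B\Big).
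\]
By the choice of $h$, $\int(hy-y'^2)=0$. Let $Y$ be the bump on $[0,1]$. The bump on $[a,a+\tau]$ is $\tau^2Y((\xi-a)/\tau)$, and its cost is
\[
j(a,\tau)=R\,\tau^5\int_0^1Y^2\,\dd s-\tau^3\int_0^1(a+\tau s)^2\,Y\,\dd s .
\]
Fix $R$ such that $R\int Y^2>\int s^2Y$. Then
\begin{equation}\label{eq:bumps}
j(0,\tau)>0\ \text{ for all }\tau>0,\qquad j(a,\tau)<0\ \text{ for each }a>0\text{ and all small }\tau>0 .
\end{equation}

\subsection{Structure of the minimizers}

\begin{lmm}\label{lem:bump}
If $\delta$ is small, a minimizer is a bump on each component of $\{y>0\}$.
\end{lmm}

\begin{proof}
At both ends of the component, $y=v=0$. Apply the maximum principle without state constraint on compact subintervals, normalize the multipliers and pass to the limit. We get $p^0\in\{0,-1\}$ and a $C^1$ function $\Phi$ on the closed component, not both zero, with
\[
\Phi''=p^0(L_y+2w),\qquad w=A\ \text{ where }\Phi>0,\qquad w=-B\ \text{ where }\Phi<0 .
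\]
Here $L_y=h-\xi^2+2Ry=h+O(\delta)$ has a bounded derivative. If there are finitely many bang arcs, the first and the last have $w=A$ because $y>0$, and at least one has $w=-B$. This excludes $p^0=0$, for which $\Phi$ is affine. So $p^0=-1$.

Let $\mathcal E=\frac12\Phi'^2+(L_y+2w)\Phi$. It is Lipschitz, since $w\Phi=\max(A\Phi,-B\Phi)$. As $0<h<2B$, we have $\mathcal E\ge\frac12\Phi'^2+|\Phi|/C$. Also $\mathcal E'=(L_y)'\,\Phi=O(\mathcal E)$.
If $\mathcal E$ vanishes somewhere, then $\Phi\equiv0$ and $w=-L_y/2<0$, which is impossible. So $\mathcal E=(1+O(\delta))\,\eta^2/2$ for a constant $\eta>0$. Thus $|\Phi'|\le(1+O(\delta))\eta$ everywhere, and $|\Phi'|=(1+O(\delta))\eta$ at the zeros of $\Phi$. These zeros are simple and finite in number.

There are then $k\ge1$ arcs with $w=-B$, each between two zeros of $\Phi$, and $k+1$ arcs with $w=A$. Let $V=2\eta A/(h+2A)$. An arc with $w=A$ increases $v$ by at most $(1+O(\delta))V$. An arc with $w=-B$ decreases it by
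$(1+O(\delta))\,2\eta B/(2B-h)$, which is $(1+O(\delta))\,2V$ by \eqref{eq:ratio}. The total change of $v$ is zero, so $2k\le(1+O(\delta))(k+1)$. Hence $k=1$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:chattering}]
Let $y$ be a minimizer. It vanishes on no interval, since by \eqref{eq:bumps} a small bump inserted there would lower the cost. No component of $\{y>0\}$ starts at $\xi=0$, since by Lemma \ref{lem:bump} and \eqref{eq:bumps} its removal would lower the cost.
So infinitely many components accumulate at $0$. Each of them contains two switchings and ends at a contact time.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For analytic single-input systems satisfying $(\mathbf A_2)$, state constraints of order one and two do not destroy the bound on the number of arcs. Under the compactness assumptions of Theorem \ref{thm:synthesis}, the optimal diagram of
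structures is finite. This applies to the car of \cite{Cots}, although we do not claim that the extremals computed there are the optimal ones. The bound can fail at order three \cite{W1}, and at order two as soon as $|\beta_1|>1$.

Our proof is by contradiction and gives no value of $N$. An effective bound for polynomial data would be useful for numerical continuation. The limit case $|\beta_k|=1$ and systems with several inputs are not treated here.

\end{document}
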